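# THE COST OF AVOIDING UNACCEPTABLE INCREASES IN WEAKLY CONVEX MINIMIZATION WITH INEXACT INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many oracle calls a method needs when its trial points may only rarely be much worse than the best point found so far. The question comes from the restart rule of the redistributed proximal bundle method. Let $f$ be $\rho$-weakly convex and $L$-Lipschitz, in unrestricted dimension, with initial gap at most $\Delta\le L^2/\rho$. Put $Q=\rho\Delta/\varepsilon^2$ and $N_0=QL^2/\varepsilon^2$. When $Q$ is large and $r$ is at most a small multiple of $N_0$, finding an $\varepsilon$-nearly critical point with at most $r$ increases larger than $M$ takes
$$\Theta\Big(N_0+\frac{\Delta}{M}\sqrt{\frac{N_0}{Q+r}}\Big)$$
calls. The lower bound holds for randomized methods with exact information. It is attained by a deterministic bundle method that tolerates errors $M/8$ in the values and $\varepsilon/64$ in the subgradients. For smooth functions with exact values, we obtain a corresponding trade-off between acceleration and the number of uphill calls.

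2020 *Mathematics Subject Classification.* Primary: 90C26, 90C60; Secondary: 49J52, 65K05.

*Key words and phrases.* Nonsmooth optimization, weak convexity, bundle method, inexact information, restart, oracle complexity.

## 1. Introduction

Our subject is the problem
$$\min f(x),\quad x\in R^n, \tag{1}$$
where $f+\frac\rho2|\cdot|^2$ is convex and $f(x^0)-\inf f\le\Delta$. An oracle supplies approximate values $\tilde f$ and approximate subgradients $g$. We seek an *$\varepsilon$-nearly critical* point, that is, a point within distance $\varepsilon/\rho$ of some $z$ with $\operatorname{dist}(0,\partial f(z))\le\varepsilon$.

Bundle methods go back to Lemaréchal [8] and Wolfe [15]. Hare and Sagastizábal [5] adapted the proximal version to lower-$C^2$ functions by redistributing the prox-parameter. Inexact oracles for nonconvex functions were treated in [6, 13]. Huang, Niu, Lin, Yin and Yuan [7] combine such an oracle with a safeguard from [5]. If a trial point $y$ and the stability center $\hat x$ satisfy
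$$\tilde f(y)>\tilde f(\hat x)+M_0, \tag{2}$$
the increase is declared unacceptable, and the method restarts with a larger prox-parameter. Their analysis is asymptotic and does not say what it costs to keep such increases rare. Two examples show how widely the cost can vary.

**Example 1** (The restart rule). For small $M_0$, there is an $L$-Lipschitz polyhedral function on $R^2$ on which the method of [7] needs $\Omega(\Delta L^2/(\varepsilon^2M_0))$ serious steps. Details are in Remark 3.2.

**Example 2** (One variable). Let $f$ be convex and $L$-Lipschitz on $R$, with a minimizer within distance $D\ge M/L$ of $x^0$. Walk downhill from the best point with equal steps until the slope changes sign, then shorten the steps and repeat. Use $r+1$ passes with geometrically decreasing step lengths, the last being $M/L$. This locates a minimizer to within $M/L$ in $O((r+1)(LD/M)^{1/(r+1)})$ calls, with at most $r$ increases larger than $M$. As in the folklore egg-dropping puzzle, every permitted increase improves the exponent.

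Write
$$Q=\frac{\rho\Delta}{\varepsilon^2},\qquad N_0=\frac{QL^2}{\varepsilon^2},\qquad N_1=Q\sqrt{H/\rho},$$
where $L$ is a Lipschitz constant of $f$ and $H$ is one of $\nabla f$. When increases are unrestricted, $O(N_0)$ calls suffice in the Lipschitz case [4]; see [10] for bundle methods. Li and Pan [9] recently proved a matching lower bound. In the smooth case, acceleration gives $N_1$ up to logarithms [2], and lower bounds of this order appear in [17]. Safe optimization [14] keeps all calls in a fixed feasible set, whereas the admissible level in (2) falls as the method progresses. We know of no earlier trade-off for problem (1) between the number of calls and the number of increases.

We measure increases from the best value found so far, which makes sense for every method. Remark 2.3 relates this to (2). Suppose that the dimension is unrestricted, $Q$ is large, $\Delta\le L^2/\rho$, and $r$ is at most a small multiple of $N_0$. We prove that the optimal number of calls with at most $r$ increases larger than $M$ has order
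$$N_0+\frac\Delta M\sqrt{\frac{N_0}{Q+r}}. \tag{3}$$
The first term is that of [9], and the second is new. For $r=0$ the second term equals $\Delta L/(\varepsilon M)$, which is smaller than the bound in Example 1 by the factor $L/\varepsilon$. In contrast with Example 2, permitting $Q$ increases saves only a constant factor, and further increases help only through a square root. When $r$ is a large multiple of $N_0$, the restriction is void.

For smooth functions with exact values and $M=0$, the optimal order is
$$\frac{N_1^2}{Q+r}, \tag{4}$$
provided $Q$ and $H/\rho$ are large and $r$ is at most a small multiple of $N_1$. This interpolates between gradient descent and accelerated methods.

Our algorithm uses the aggregation of [8, 15], which also underlies [16]. Our lower bound uses the hidden directions of Nemirovski and Yudin [11] and the random rotation and soft projection of [3]. Like [9], it chains blocks of coordinates. The new ingredients are walls at random positions and an argument that charges every harmless discovery of a wall to the tolerance and the decrease of $f$.

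Section 2 fixes the model, Section 3 states the algorithm, and Section 4 proves the upper and lower bounds.

## 2. Preliminaries

A function is *$\rho$-weakly convex* if $f+\frac\rho2|\cdot|^2$ is convex. This is the global form of the lower-$C^2$ property. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a_+=\max\{a,0\}$.

**Assumption 2.1.** *The function $f$ is $\rho$-weakly convex on $R^n$, $f(x^0)-\inf f\le\Delta$, $Q\ge1$, and one of the following holds:*

*(N) $f$ is $L$-Lipschitz, with $L\ge\varepsilon$;*

*(S) $\nabla f$ is $H$-Lipschitz, with $H\ge\rho$.*

As in [6, 7], a call at $y$ returns $\tilde f(y)$ and $g(y)$ with
$$|\tilde f(y)-f(y)|\le\kappa,\qquad g(y)\in\partial f(y)+B_\theta(0).$$
Hence, for all $u$,
$$f(u)\ge f(y)+\langle g(y),u-y\rangle-\theta|u-y|-\tfrac\rho2|u-y|^2. \tag{5}$$

A *method with $N$ calls* calls the oracle at $x^0$ and at no more than $N$ further points $x^1,x^2,\dots$, and then returns a point. Its choices may depend on all parameters, on earlier answers and on a random seed.

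**Definition 2.2.** Given $M\ge0$, call $k\ge1$ is *unacceptable* if
$$f(x^k)>\min_{i<k}f(x^i)+M .$$
For $M=0$ we also say *uphill*. For an integer $r\ge0$, a run *succeeds* if it makes at most $r$ unacceptable calls and returns an $\varepsilon$-nearly critical point. In each of the cases (N) and (S), let $\mathcal C(M,r)$ be the least $N$ for which some method with $N$ calls succeeds with probability at least $1/2$ for every dimension, function and oracle.

**Remark 2.3.** An acceptable call does not trigger (2) when $M_0\ge M+2\kappa$. Conversely, suppose that a method keeps $f(\hat x)$ within $M_1$ of the best value found. Then every call that is unacceptable for $M=M_0+M_1+2\kappa$ triggers (2). Our lower bounds say nothing about (2) for methods whose center may lag arbitrarily far behind the best point.

We use two standard facts.

**Proposition 2.4.** *Let $\Phi$ be a finite convex function.*

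*(1) ([1, Ch. 12]) The envelope $\Phi_h(z)=\min_w\{\Phi(w)+\frac h2|w-z|^2\}$ is convex with $h$-Lipschitz gradient. The minimizer $w$ depends continuously on $z$, and $\nabla\Phi_h(z)=h(z-w)\in\partial\Phi(w)$.*

*(2) ([12, Thm 2.1.5]) If $\nabla\Phi$ is $A$-Lipschitz, then*
$$|\nabla\Phi(x)-\nabla\Phi(y)|^2\le2A\big(\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle\big).$$

## 3. Algorithm statement

The method keeps a center $x$, the oracle's answer there, and an aggregate subgradient $v$. Each step aims at the same small decrease $\tau$. The aggregate survives many serious steps, so the work of finding a descent direction is not repeated after each of them.

Let $\bar\tau=\Delta/(256N_0)$ in case (N), and $\bar\tau=\Delta/(256N_1)$ in case (S). For $0<\tau\le\bar\tau$, put
$$\sigma=\frac\varepsilon8,\qquad s=\frac\tau\sigma,\qquad S=\Big\lfloor\frac{\sigma^2}{\rho\tau}\Big\rfloor .$$
Let $G=\infty$ in case (N), and $G=2\sqrt{H\tau}$ in case (S). In both cases $\tau\le\sigma^2/(4\rho)$, so
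$$\frac{\sigma^2}{2\rho}\le S\tau\le\frac{\sigma^2}{\rho}. \tag{6}$$

**Algorithm 3.1** (Bundle Method with Few Unacceptable Increases)

**Step 1** (Initialization) Choose $\tau\in(0,\bar\tau]$. Call the oracle at $x^0$ and set $x=x^0$.

**Step 2** (New Cycle) Set $v=g(x)$.

**Step 3** (Stopping Test) If $|g(x)|<|v|$, set $v=g(x)$. If $|v|\le\sigma$, stop and return $x$.

**Step 4** (Trial Point) Let $w=g(x)$ if $|g(x)|>G$, and $w=v$ otherwise. Set $d=\tau w/|w|^2$ and call the oracle at $y=x-d$.

**Step 5** (Serious Step Test) The step is serious if
$$\langle g(y),d\rangle\ge\tau/2\quad\text{or}\quad\tilde f(y)\le\tilde f(x)-(M+\tau)/4.$$
In that case set $x=y$. Then go to Step 2 if this is the $S$-th serious step of the cycle, and to Step 3 if it is not.

**Step 6** (Null Step) Otherwise, replace $v$ by the shortest vector of the segment $[v,g(y)]$ and go to Step 3.

**Remark 3.2.** We verify Example 1. Let $\Gamma,\gamma,\mu,\eta$ be the parameters of [7, Algorithm 3.1]. Run that algorithm with exact data, with equality in [7, (22)], and with a bundle of oracle cuts that includes the cut at the center. Assume $L\ge8\varepsilon$, $Q\ge4$ and $\Gamma\gamma M_0\le\varepsilon^2$. Take
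$$f(t,y)=\tfrac L2|y|+\max\{-2\varepsilon t,-\Delta\},\qquad x^0=0,\qquad g(0)=(-2\varepsilon,L/2).$$
The first trial value is at least $3L^2/(16\mu)$, so restarts occur until $\mu\ge3L^2/(16M_0)$. The parameter $\mu$ never decreases, since [7, (27)] holds whenever the predicted decrease is positive. Convexity gives $\eta\le\Gamma\gamma$.

The step is $d=-\mu^{-1}\sum_j\alpha_j(g^j+\eta(x^j-\hat x))$, with simplicial multipliers $\alpha_j$. Its aggregate error $e$ satisfies
$$\tfrac\eta2\sum_j\alpha_j|x^j-\hat x|^2\le e\le L|d|-\mu|d|^2\le\tfrac43M_0 .$$
So a serious step advances $t$ by at most $(2\varepsilon+\sqrt{2\eta e})/\mu\le22\varepsilon M_0/L^2$. Every $\varepsilon$-nearly critical point has $t\ge\Delta/(4\varepsilon)$. The center therefore needs at least $\Delta L^2/(88\varepsilon^2M_0)$ serious steps to reach one.

## 4. Complexity analysis

We first analyze Algorithm 3.1. We then construct the hard functions and count the unacceptable calls that they force.

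### 4.1. Upper bounds

**Lemma 4.1.** *Let Assumption 2.1 hold, with $\theta\le\varepsilon/64$ and $\kappa\le M/8$. At a null step, put $q=\tau-\langle g(y),d\rangle$.*

*(i) A serious step lowers $f$ by at least $\tau/4$, and its call is acceptable.*

*(ii) At a null step, $w=v$ and $q>\tau/2$. If the call is unacceptable, then $q>(M+\tau)/2$.*

*(iii) In each cycle, $\sum q^2/|g(y)|^2\le s^2$. The sum is over the null steps, except one after which the algorithm stops.*

*(iv) If the algorithm stops, its output is $\varepsilon$-nearly critical.*

*Proof.* In Step 4 we have $|w|\ge|v|>\sigma$, so $|d|\le s$. Since $\theta s\le\tau/8$ and $\rho s^2/2\le\tau/8$, inequality (5) gives
$$f(x)-f(y)\ge\langle g(y),d\rangle-\tau/4. \tag{7}$$
Together with $2\kappa\le M/4$, this shows that either test in Step 5 implies $f(y)\le f(x)-\tau/4$. At a null step,
$$f(y)>f(x)-M/2-\tau/4. \tag{8}$$
The values at the centers decrease, so every point called earlier has value at least $f(x)-M/2-\tau/4$. An unacceptable call therefore has $f(y)-f(x)>M/2-\tau/4$. It is thus a null step, and (7) gives $q>(M+\tau)/2$.

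If $|g(x)|>G$, we are in case (S), and
$$\langle g(y),d\rangle\ge\tau-2\theta s-H\tau^2/G^2\ge\tau/2,$$
so the step is serious. This proves (i) and (ii).

Let a null step produce $v'$ with $|v'|>\sigma$, and put $d'=\tau v'/|v'|^2$. By minimality, $\langle v',v\rangle\ge|v'|^2$ and $\langle v',g(y)\rangle\ge|v'|^2$. Hence $\langle d',d\rangle\ge|d|^2$ and $\langle g(y),d'-d\rangle\ge q$. It follows that
$$|d'|^2-|d|^2\ge|d'-d|^2\ge q^2/|g(y)|^2 .$$
Within a cycle, $\tau^2/|v|^2$ never decreases, and it is below $s^2$ while $|v|>\sigma$. Summing gives (iii).

For (iv), write $v=\sum\lambda_ig(y_i)$ as the convex combination built during the last cycle, and set
$$E=f(x)-\sum\lambda_i\big(f(y_i)+\langle g(y_i),x-y_i\rangle\big).$$
Setting $v=g(x)$ makes $E=0$. A serious step increases $E$ by at most $|v||d|\le\tau$. A null step averages $E$ with $e=f(x)-f(y)-\langle g(y),d\rangle$. Here $e\le3Ls$ in case (N), and $e\le\theta s+Hs^2/2$ in case (S). Since $\tau\le\bar\tau$, both bounds are at most $\varepsilon^2/(8\rho)$. By (6), $E\le9\varepsilon^2/(64\rho)$.

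At termination, $|y_i-x|\le Ss\le\varepsilon/(8\rho)$. Averaging (5), we find for $|u-x|=\varepsilon/\rho$ that
$$f(u)-f(x)\ge-\frac{\varepsilon^2}\rho\Big(\frac9{64}+\frac18+\frac9{512}+\frac{81}{128}\Big)>-\frac{\varepsilon^2}\rho .$$
So $f+\varepsilon|\cdot-x|$ attains its minimum over $B_{\varepsilon/\rho}(x)$ at an interior point $z$. There, $\operatorname{dist}(0,\partial f(z))\le\varepsilon$. □

**Theorem 4.2.** *Let Assumption 2.1 hold, $\theta\le\varepsilon/64$ and $r\ge0$. For a suitable $\tau$, Algorithm 3.1 returns an $\varepsilon$-nearly critical point and makes at most $r$ unacceptable calls. The number of calls is at most*

*(i) $C\big(N_0+\frac\Delta M\sqrt{N_0/(Q+r)}\big)$ in case (N), if $M>0$ and $\kappa\le M/8$;*

*(ii) $C\big(N_1+N_1^2/(Q+r)\big)$ in case (S), if $M=\kappa=0$.*

*Proof.* By Lemma 4.1(i) and (6), there are at most $4\Delta/\tau$ serious steps and at most $513Q$ cycles.

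(i) Here $|g(y)|\le2L$. By Lemma 4.1(ii) and (iii), there are at most $1+CN_0$ null steps, and at most $1+CN_0\tau^2/M^2$ unacceptable calls. Take
$$\tau=\min\Big\{\bar\tau,\ cM\sqrt{(Q+r)/N_0}\Big\}$$
with $c$ small. If $r>Q$, then $r\ge2$, and the number of unacceptable calls is at most $1+r/2\le r$. If $r\le Q$, then $\tau+4Ls\le M$. Thus $q\le\tau+2Ls\le(M+\tau)/2$, and no call is unacceptable. Adding the serious and null steps gives the bound.

(ii) If $r\le Q$, take $\tau=\varepsilon^2/(256H)$. Then $G=\sigma$, so every step is serious. There are at most $1024H\Delta/\varepsilon^2=1024N_1^2/Q$ of them.

Let $r>Q$. At a null step we have $\sigma<|g(x)|\le G$, and (8) gives
$$f(x)-f(y)-\langle\nabla f(y),d\rangle+\tfrac\rho2|d|^2\le\tfrac\tau4+(q-\tau)+\tfrac\tau4\le q .$$
Apply Proposition 2.4(2) to $f+\frac\rho2|\cdot|^2$, with $A=2H$. Since $\tau<2q$, we obtain
$$|g(y)|\le2\sqrt{Hq}+\rho s+G+2\theta\le7\sqrt{Hq}.$$
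Each term in Lemma 4.1(iii) is therefore at least $\tau/(98H)$, and there are at most $1+CQH\tau/\varepsilon^2$ null steps. Take $\tau=\min\{\bar\tau,c\varepsilon^2r/(QH)\}$. The number of null steps is then at most $\min\{r,CN_1\}$, and $4\Delta/\tau\le C(N_1+N_1^2/r)$. □

### 4.2. A family of hard functions

Fix integers $P,J\ge1$ and a number $\Lambda\ge1$, and put $W=PJ$. The variables are $X=(X_0,\dots,X_W)$, and we write $t_p=X_{pJ}$.

For $1\le p\le P$, *block* $p$ consists of the indices $j=(p-1)J+i$ with $1\le i\le J$. The $j$-th *wall* is the affine function
$$z_j=t_{p-1}-T_j-\beta_jX_j,\qquad T_j\in I_j=\Big[1+\frac{2i-2}J,\ 1+\frac{2i-1}J\Big],$$
where $\beta_j=\sqrt J$ for $i<J$, and $\beta_j=2$ for $i=J$. The map $X\mapsto z$ is $3\sqrt J$-Lipschitz. Define
$$Z_p=\max_{j\text{ in block }p}(z_j)_+,\qquad\Omega(z)=\Lambda\max_{1\le p\le P}\big(Z_p+|Z_{<p}|\big),$$
where $Z_{<p}=(Z_1,\dots,Z_{p-1})$. The function $\Omega$ is convex, positively homogeneous, nondecreasing in each variable and $\sqrt2\Lambda$-Lipschitz. It also satisfies $\Omega\ge\Lambda|Z|$.

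We treat the two cases together, with the notation
$$\text{(N):}\quad\hat\Omega=\Omega,\quad\omega(u)=\Lambda u;\qquad\qquad\text{(S):}\quad\hat\Omega=\Omega_h,\quad h=4\Lambda J,\quad\omega(u)=\frac{hu^2}{72}.$$
In case (S), the minimizer defining the envelope lies within distance $\sqrt2\Lambda/h<1/(2J)$ of $z$.

Next define ramps $\Psi_p$ with $\Psi_p(0)=0$ and continuous, piecewise linear derivatives:

- For $p\ge1$, $\Psi_p'$ is $0$ outside $[1,9]$, equals $1$ on $[2,8]$, and is linear on $[1,2]$ and $[8,9]$.
- The derivative $\Psi_0'$ equals $1$ on $(-\infty,8]$, is linear on $[8,9]$, and is $0$ afterwards.

Set
$$F(X)=-\sum_{p=0}^P\Psi_p(t_p)+\hat\Omega(z).$$
The ramp $\Psi_{p-1}$ drives $t_{p-1}$ past the $J$ walls of block $p$, and the last of these walls pushes $t_p$ onto the next ramp. We have $F(0)=0$ and $F\ge-16P$. Moreover, $F$ is $1$-weakly convex, with Lipschitz constant $L_F=\sqrt{2P}+5\Lambda\sqrt J$.

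Finally, let $U=(u_0,\dots,u_W)$ have orthonormal columns in $R^n$. For a large radius $\mathcal R$, put
$$\pi(x)=\frac x{\sqrt{1+|x|^2/\mathcal R^2}},\qquad X(x)=U^{T}\pi(x),\qquad\chi(x)=4L_F\big(\sqrt{\mathcal R^2+|x|^2}-\mathcal R\big),$$
and
$$f(x)=F(X(x))+\chi(x),\qquad x^0=0. \tag{9}$$

**Lemma 4.3.** *For a sufficiently large $\mathcal R$, independent of $n$, $U$ and $T$, the following holds.*

*(i) The function $f$ is $2$-weakly convex and $5L_F$-Lipschitz, with $f(0)=0$ and $f\ge-16P$. In case (S), $\nabla f$ is $11Jh$-Lipschitz.*

*(ii) If $X_W(x)\le8$, then $\operatorname{dist}(0,\partial f(x))\ge1/8$.*

*Proof.* The map $\pi$ is $1$-Lipschitz, and its Jacobian is $C/\mathcal R$-Lipschitz. The function $\chi$ is convex, nonnegative and $4L_F$-Lipschitz, with $4L_F/\mathcal R$-Lipschitz gradient. In case (S), $\nabla F$ is $(1+9Jh)$-Lipschitz. These facts give (i).

For (ii), we first show that $g\in\partial F(X)$ with $|g|<1/4$ forces $t_P>8$. Such a $g$ arises by the chain rule from some $\nu\in\partial\Omega(w)$ with $|w-z|\le1/2$. By monotonicity, $\nu\ge0$. Let $\nu_p''=\nu_{pJ}$, and let $\nu_p'$ be the sum of the other $\nu_j$ in block $p$. For those other indices $g_j=-\sqrt J\nu_j$, so the Cauchy–Schwarz inequality gives $|\nu'|\le|g|$. The remaining coordinates of $g$ give
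$$2\nu_p''+\Psi_p'(t_p)=\nu_{p+1}'+\nu_{p+1}''-g_{pJ},\qquad0\le p\le P,$$
where undefined terms are zero. Both terms on the left are nonnegative, and the vector on the right has norm at most $|\nu''|+2|g|$. Hence
$$|\nu''|\le2|g|,\qquad\Psi_p'(t_p)\le4|g|<1\quad\text{for all }p .$$
By homogeneity,
$$\Lambda|Z(w)|\le\Omega(w)=\langle\nu,w\rangle\le|\nu'+\nu''|\,|Z(w)|\le3|g|\,|Z(w)|.$$
So $Z(w)=0$. In particular $z_{pJ}\le1/2$, which implies $2t_p\ge t_{p-1}-7/2$.

Now $\Psi_0'(t_0)<1$ gives $t_0>8$. If $t_{p-1}>8$, then $t_p>2$, and $\Psi_p'(t_p)<1$ gives $t_p>8$. By induction, $t_P>8$.

Let $X_W(x)\le8$. Every $\xi\in\partial f(x)$ has the form
$$\xi=D\pi(x)Ug+4L_F\pi(x)/\mathcal R,\qquad g\in\partial F(X),\quad|g|\ge1/4 .$$
If $|\pi(x)|\ge\mathcal R/2$, then $|\xi|\ge L_F\ge1$. Otherwise, the symmetric matrix $D\pi(x)$ has eigenvalues at least $(3/4)^{3/2}>0.6$. The wall term of $F$ is convex and minimal at $X=0$, and $t\Psi_p'(t)\le9$. Therefore $\langle g,X\rangle\ge-18P$, and for large $\mathcal R$,
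$$\langle\xi,Ug\rangle\ge0.6|g|^2-72PL_F/\mathcal R\ge|g|^2/2 .$$
Thus $|\xi|\ge1/8$. □

Let $\Omega^{[j]}(z_1,\dots,z_j)$ be obtained from $\Omega$ by omitting the walls after the $j$-th, with $\Omega^{[0]}=0$. Form $\hat\Omega^{[j]}$, $F^{[j]}$ and $f^{[j]}$ from it as above, keeping only the ramps with $pJ\le j$. Then $f^{[j]}$ depends only on $u_0,\dots,u_j$ and $T_1,\dots,T_j$.

**Lemma 4.4.** *Let $1\le j\le W$, and suppose that $|X_l|\le\zeta_0:=1/(8J^{3/2})$ for all $l\ge j$. Then*
$$F(X)=F^{[j]}(X)=F^{[j-1]}(X)+\phi(T_j+\beta_jX_j).$$
*The function $\phi$ is nonincreasing and $2\Lambda$-Lipschitz, vanishes on a half-line $[a,\infty)$, and satisfies*
$$\phi(T)-\phi(T')\ge\omega(T'-T)\quad\text{if }T<T'\le a\text{ and }T'-T\le1/J. \tag{10}$$
*Both $\phi$ and $a$ depend only on $X_0,\dots,X_{j-1}$ and $T_1,\dots,T_{j-1}$, and $a$ is continuous in these variables.*

*Proof.* Let $j$ lie in block $p$. Later walls in this block satisfy $z_l\le z_j-1/(2J)$, and walls in later blocks are negative. The ramps with $p'J\ge j$ vanish. This gives $F=F^{[j]}$ in case (N).

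In case (S), $\hat\Omega\ge\hat\Omega^{[j]}$ always. For the reverse inequality, extend the minimizer $w$ defining $\hat\Omega^{[j]}$ by $w_l=z_l$ for $l>j$. Since $w_j\ge z_j-1/(2J)$, the added coordinates do not change $Z(w)$.

Because $|Z_{\le p}|\le Z_p+|Z_{<p}|$, the definition of $\Omega$ gives
$$\Omega^{[j]}=\Omega^{[j-1]}+\Lambda(z_j-\alpha)_+,\qquad\alpha=\Omega^{[j-1]}/\Lambda-|Z_{<p}|.$$
Here $\alpha$ is a $(1+\sqrt2)$-Lipschitz function of $z_{<j}$, so $z_j-\alpha$ is $3$-Lipschitz. Define
$$\phi(T)=\hat\Omega^{[j]}(z_{<j},t_{p-1}-T)-\hat\Omega^{[j-1]}(z_{<j}).$$
This function is convex, nonnegative and $2\Lambda$-Lipschitz. In case (N), $\phi(T)=\Lambda(a-T)_+$ with $a=t_{p-1}-\alpha(z_{<j})$.

In case (S), let $\bar w$ be the minimizer defining $\hat\Omega^{[j-1]}(z_{<j})$, and put $a=t_{p-1}-\alpha(\bar w)$. Testing the point $(\bar w,t_{p-1}-T)$ shows that $\phi(T)=0$ for $T\ge a$. For $T=a-u$ with $0\le u\le1/J$, let $e$ denote the distance of a competitor from that point. Strong convexity gives
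$$\phi(a-u)\ge\min_{e\ge0}\Big\{\frac h2e^2+\Lambda(u-3e)_+\Big\}\ge\min\Big\{\frac{hu^2}{72},\frac{\Lambda u}2\Big\}=\omega(u),$$
where we distinguished $e\ge u/6$ from $e<u/6$.

In both cases, convexity shows that $\phi$ is nonincreasing and that $\phi(T)-\phi(T')\ge\phi(a-(T'-T))-\phi(a)$ for $T<T'\le a$. This proves (10). □

### 4.3. Lower bounds

From now on, the oracle returns the exact value and the shortest subgradient.

**Lemma 4.5.** *Consider a method with $N\ge1$ calls. Suppose that either $N<W$, or*
$$r\le W/2\quad\text{and}\quad N\,\omega^{-1}\Big(M+\frac{16P}N\Big)<\frac P{200}. \tag{11}$$
*Then there is a function (9) on which, with probability at least $3/4$, the method makes more than $r$ unacceptable calls or returns a point with $X_W\le1$.*

*Proof.* Draw $U$ uniformly, and draw each $T_j$ uniformly from $I_j$, all independently.

*A simulated oracle.* The simulation keeps an index $j$, initially $1$. At a call $x^k$ it computes $a_k$ and $\phi_k$ from Lemma 4.4, and records the *virtual value*
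$$V_k=f^{[j-1]}(x^k)+\phi_k(T_j).$$
If $T_j\ge a_k$, it answers according to $f^{[j-1]}$. Otherwise it answers according to $f^{[j]}$ and increases $j$ by one. In the latter case we say that the call *meets* wall $j$. After all walls are met, the simulation uses $f$ and records $V_k=f(x^k)$. The initial call meets no wall, $V_0=0$, and always $V_k\ge-16P$.

Fix $0<\zeta<\zeta_0$. Let $\mathcal G$ be the event that the following conditions hold as long as the current index $j$ is at most $W$:

- at every call and at the output, $|X_l|<\zeta$ for all $l\ge j$;
- at every call, $T_j\notin[a_k,a_k+2\sqrt J\zeta]$.

Until wall $j$ is met, the calls with index $j$ follow a list that does not depend on $T_j$. So the second condition fails with probability at most $2W(N+1)J^{3/2}\zeta$.

Given the seed, $T$ and $u_0,\dots,u_{j-1}$, the points produced with index $j$ are fixed. Each $u_l$ with $l\ge j$ is then uniform on the unit sphere of a subspace of dimension at least $n-W$. Since $|\pi|\le\mathcal R$, Chebyshev's inequality shows that the first condition fails with probability at most $W^2(N+2)\mathcal R^2/((n-W)\zeta^2)$. Taking $\zeta$ small and then $n$ large, we obtain $\Pr(\mathcal G)\ge19/20$.

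On $\mathcal G$, Lemma 4.4 shows that the function used for each answer equals $f$ near the point called. The simulated and true runs therefore coincide, and $|V_k-f(x^k)|\le4\Lambda\sqrt J\zeta$. Moreover, the output has $X_W\le1$ unless all $W$ walls are met. After averaging over $U$ and $T$, this settles the case $N<W$.

*The total slack.* Assume (11). Put $M'=M+8\Lambda\sqrt J\zeta$, with $\zeta$ so small that (11) also holds for $M'$. Let $m_k=\min_{i<k}V_i$, and say that call $k$ is *tame* if $V_k\le m_k+M'$. On $\mathcal G$, every call that is not tame is unacceptable.

Define the slack $A_k=(m_k+M'-V_k)_+$. Since $(m_k-V_k)_+=m_k-m_{k+1}$, we have $\sum_kA_k\le NM'+16P$. The concavity of $\omega^{-1}$ gives
$$\sum_k\omega^{-1}(A_k)\le\frac P{200}. \tag{12}$$

*The price of a tame meeting.* Fix $j$, and condition on the seed, $U$ and $T_1,\dots,T_{j-1}$. Consider the calls that would be made with index $j$ if wall $j$ were never met. This list may be empty. It is now fixed, together with its data $a_k,\phi_k,m_k$, and the run follows it up to the first $k$ with $T_j<a_k$.

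Let $Y_k$ be the set of values of $T_j$ in $I_j$ for which call $k$ meets wall $j$ and is tame. These sets are disjoint intervals. Write $Y=\bigcup_kY_k$, and let $|Y|$ be its length. The conditional probability of a tame meeting is $p_j=J|Y|$.

Suppose that $Y_k\cap(-\infty,T_j]$ has length $\ell_k>0$, and take $T<T'$ in this set. Then $T_j$ is at least as large as all earlier thresholds on the list, so call $k$ is made. Since $T\in Y_k$, we have $f^{[j-1]}(x^k)+\phi_k(T)\le m_k+M'$. By monotonicity and (10),
$$A_k\ge\phi_k(T)-\phi_k(T_j)\ge\phi_k(T)-\phi_k(T')\ge\omega(T'-T).$$
Thus $\omega^{-1}(A_k)\ge\ell_k$. The calls with index $j$ therefore contribute at least $|Y\cap(-\infty,T_j]|$ to the sum in (12). The conditional expectation of this quantity is at least
$$J\int_Y|Y\cap(-\infty,T]|\,dT=\frac{J|Y|^2}2=\frac{p_j^2}{2J}.$$

Summing over $j$ and using (12), we get $\sum_j\mathbb Ep_j^2\le W/100$. By the Cauchy–Schwarz inequality, the expected number of tame meetings is at most $W/10$. With probability at least $4/5$, there are fewer than $W/2$ of them. If this happens on $\mathcal G$ and all walls are met, then more than $W/2\ge r$ calls are unacceptable. Averaging over $U$ and $T$ gives the required function. □

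**Theorem 4.6.** *There are absolute constants $c,C>0$ such that the following holds for $Q\ge C$, even with exact information.*

*(i) In case (N), let $\Delta\le L^2/\rho$ and $r\le cN_0$. Then $\mathcal C(0,r)=\infty$, and for $M>0$,*
$$\mathcal C(M,r)\ge c\Big(N_0+\frac\Delta M\sqrt{\frac{N_0}{Q+r}}\Big).$$

*(ii) In case (S), let $H\ge C\rho$ and $r\le cN_1$. Then*
$$\mathcal C(0,r)\ge\frac{cN_1^2}{Q+r}.$$

*If $\theta\le\varepsilon/64$ and $\kappa\le M/8$, Algorithm 3.1 attains both displayed bounds up to absolute factors.*

*Proof.* Take $P=\lfloor Q/20000\rfloor$, and rescale (9) to
$$\bar f(x)=\frac{162\varepsilon^2}\rho\,f\Big(\frac{\rho x}{18\varepsilon}\Big).$$
This multiplies subgradients by $9\varepsilon$ and curvature bounds by $\rho/2$. By Lemma 4.3(i), $\bar f$ is $\rho$-weakly convex with initial gap at most $\Delta$. In the original units, the tolerance becomes $\hat M=\rho M/(162\varepsilon^2)$, and the radius $\varepsilon/\rho$ becomes $1/18$. Since $X_W$ is $1$-Lipschitz, Lemma 4.3(ii) shows that an output with $X_W\le1$ is not $\varepsilon$-nearly critical. So no method succeeds with probability $1/2$ on all these functions when Lemma 4.5 applies.

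Put $J=\lfloor2r/P\rfloor+1$. Then $r\le W/2$ and $J\le C(Q+r)/Q$.

(i) Take $\Lambda=L/(450\varepsilon\sqrt J)$. Since $Q\le L^2/\varepsilon^2$, the Lipschitz constant of $\bar f$ is at most
$$45\varepsilon\big(\sqrt{2P}+5\Lambda\sqrt J\big)\le L.$$
There is an absolute $c_1>0$ such that $\Lambda\ge6400$ whenever $J\le c_1L^2/\varepsilon^2$. The hypotheses on $Q$ and $r$ ensure this inequality. Condition (11) then holds whenever $N\hat M<\Lambda P/400$. For $M=0$ this covers every $N$. For $M>0$ it gives
$$\mathcal C(M,r)\ge\frac{\Lambda P}{400\hat M}\ge c\,\frac\Delta M\sqrt{\frac{N_0}{Q+r}}.$$
Taking instead $J=\lfloor c_1L^2/\varepsilon^2\rfloor$ and using the alternative $N<W$ gives $\mathcal C(M,r)\ge cN_0$.

(ii) Take $\Lambda=H/(24\rho J^2)$, so that $h=H/(6\rho J)$. The hypotheses give $\Lambda\ge1$, and $\nabla\bar f$ has Lipschitz constant at most $11\rho Jh/2\le H$. For $M=0$, the second condition in (11) reads $\sqrt{1152PN/h}<P/200$. Hence
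$$\mathcal C(0,r)\ge chP\ge\frac{cN_1^2}{Q+r}.$$

The last assertion follows from Theorem 4.2, since $Q+r\le CN_1$ in (ii). □

A single block gives a lower bound for convex minimization as well.

**Corollary 4.7.** *Consider convex functions, in all dimensions, with $H$-Lipschitz gradient and a minimizer within distance $D$ of $x^0$. Suppose that a deterministic method with $N\ge1$ exact calls makes at most $r\le N$ uphill calls on each of them. Then on one of them its output $x$ satisfies*
$$f(x)-\min f\ge\frac{cHD^2}{N(r+1)}.$$

*Proof.* Use case (S) with $P=1$, $J=2r+1$ and $h=CN$. Choose $C$ so large that $\Lambda\ge1$ and (11) holds for $M=0$. Omit $\Psi_1$, and set $f(x)=F(U^Tx)$. This function is convex with $10Jh$-Lipschitz gradient. Its minimum $-17/2$ is attained at $X_0=9$, $X_j=8/\beta_j$ for $j\ge1$, a point of norm less than $13$. If $X_W=0$, then
$$F(X)\ge-t_0+(t_0-7/2)_+\ge-7/2 .$$

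Run the simulation of Lemma 4.5 in dimension $W+N+3$, with $u_0$ fixed. Choose $u_j$ only when wall $j$ is met, orthogonal to the earlier columns and to all points called so far. Choose the remaining columns at the end, orthogonal to the output as well. The coordinates $X_l$ with $l\ge j$ then vanish exactly, and the events $T_j=a_k$ have probability zero.

The counting argument therefore applies with $M'=0$. For some $T$, the last wall is not met, since otherwise there would be more than $r$ uphill calls. The error is then at least $5$, and rescaling gives the claim. □

For $r=0$ and $r=N$, this is the rate of gradient descent and of Nesterov's accelerated method, respectively [12].

## 5. Conclusion

Under the hypotheses of Theorem 4.6, formulas (3) and (4) give the cost of limiting the number of unacceptable calls, up to absolute factors. Errors up to $M/8$ in the values and $\varepsilon/64$ in the subgradients do not change this cost. The dependence on the tolerance in Example 1 can be improved by the factor $L/\varepsilon$. In the sense of Definition 2.2, no method with $O(Q)$ unacceptable calls can improve it further.

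We have not determined the optimal trade-off in fixed dimension, or in the nonsmooth case when $\Delta$ is much larger than $L^2/\rho$.

## References

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, Cham, 2017.

[2] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Accelerated methods for nonconvex optimization, *SIAM J. Optim.*, **28** (2018), 1751-1772.

[3] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.*, **184** (2020), 71-120.

[4] D. Davis and D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, *SIAM J. Optim.*, **29** (2019), 207-239.

[5] W. Hare and C. Sagastizábal, A redistributed proximal bundle method for nonconvex optimization, *SIAM J. Optim.*, **20** (2010), 2442-2473.

[6] W. Hare, C. Sagastizábal and M. Solodov, A proximal bundle method for nonsmooth nonconvex functions with inexact information, *Comput. Optim. Appl.*, **63** (2016), 1-28.

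[7] M. Huang, H.-M. Niu, S.-D. Lin, Z.-R. Yin and J.-L. Yuan, A redistributed proximal bundle method for nonsmooth nonconvex functions with inexact information, *J. Ind. Manag. Optim.*, **19** (2023), 8691-8708.

[8] C. Lemaréchal, An extension of Davidon methods to nondifferentiable problems, *Math. Program. Study*, **3** (1975), 95-109.

[9] J. Li and S. Pan, Optimal oracle complexity for weakly convex optimization, preprint, 2026, arXiv:2608.03246.

[10] J. Liang, R. D. C. Monteiro and H. Zhang, Proximal bundle methods for hybrid weakly convex composite optimization problems, preprint, 2023, arXiv:2303.14896.

[11] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[12] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Dordrecht, 2004.

[13] D. Noll, Bundle method for non-convex minimization with inexact subgradients and function values, in *Computational and Analytical Mathematics*, Springer, 2013, 555-592.

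[14] I. Usmanova, Y. As, M. Kamgarpour and A. Krause, Log barriers for safe black-box optimization with application to safe reinforcement learning, *J. Mach. Learn. Res.*, **25** (2024).

[15] P. Wolfe, A method of conjugate subgradients for minimizing nondifferentiable functions, *Math. Program. Study*, **3** (1975), 145-173.

[16] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, Complexity of finding stationary points of nonconvex nonsmooth functions, *Proceedings of the 37th International Conference on Machine Learning*, 2020.

[17] D. Zhou and Q. Gu, Lower bounds for smooth nonconvex finite-sum optimization, *Proceedings of the 36th International Conference on Machine Learning*, 2019.
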